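\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\title{Denoising Score Matching with Random Features:\\
An Elementary Proof of the Precise Learning Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
George, Veiga and Macris computed the limiting test and train errors of Denoising
Score Matching (DSM) for a random features score and Gaussian data, with $m=1$ or
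$m=\infty$ noise samples per data sample. Their derivation rests on the Gaussian
equivalence principle and on linear pencils. We give a short proof that needs
neither. A single leave-one-out lemma for ridge regression covers both values of
$m$, for isotropic data and for data on a subspace, and leads to two scalar
equations. The only fact taken from random matrix theory is the bound on the norm
of a Gaussian matrix. The same proof shows that the equations have a unique
positive solution and that the errors concentrate.
\end{abstract}

\section{INTRODUCTION}

A diffusion model is trained on finitely many examples, and it may either
generalize from them or reproduce them. Solvable models help to explain which of
the two happens. One such model is due to \citet{gvm}, hereafter GVM. The score is
a random features neural network (RFNN), the data are Gaussian, and the dimension
$d$, the sample size $n$ and the number of features $p$ grow proportionally. The
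main result of GVM gives the limits of the test and train errors. It shows that
memorization sets in near $p=n$ when the noise is averaged exactly, and it has
been the starting point of several later works.

The estimator in this model is a ridge regression, yet the derivation of its
errors uses heavy tools. The nonlinear features are first replaced by a Gaussian
model through the Gaussian equivalence principle (GEP). The resulting traces are
then computed from a $5\times5$ linear pencil for $m=\infty$ and an $8\times8$
pencil for $m=1$. Can the same formulas be read directly from the normal equations
of the regression? We show that they can.

\subsection{Main Contributions}

\begin{itemize}
\item We prove the learning curves of GVM for $m=\infty$ and $m=1$ (their
Theorems 3.2 and 3.6), and the subspace versions (their Theorems B.2 and C.2), by
one argument. It invokes no universality theorem, no free probability, and no
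known deterministic equivalent or limiting spectral law.
\item We reduce their systems of five and six equations to one pair of equations.
This pair describes the minimum of a strictly convex function, which settles
existence, uniqueness and differentiability of the solution.
\item We obtain convergence in $L^1$. This gives the limits of the expected
errors, and also the concentration left open in Remark 3.3 of GVM.
\end{itemize}

\subsection{Related Works}

\paragraph{Learning curves for DSM}
\citet{bonnaire} study the training dynamics of the same model for $m=\infty$ by
the replica method. \citet{urfin} treat finite $m$, and \citet{gmrank} add a rank
constraint. Both rely on the GEP. \citet{lazy} analyze kernel scores, which
correspond to infinite width. The work closest to ours in method is
\citet{gmmanifold}, on hidden manifold data with $m=\infty$. It dispenses with
pencils by applying, several times, the deterministic equivalent for sample
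covariance matrices of \citet[Theorem 2.18]{couillet}. It takes Lipschitz
activations and assumes that its equations have a differentiable solution. Like
that work, we use the features through their second moments. We prove the
resolvent estimates directly, and we allow targets that are correlated with the
features, as is needed for $m=1$.

\paragraph{Random matrices and ridge regression}
The ingredients of our proof are classical. Removing one sample from a resolvent
is the method of \citet{mp} and \citet{silverstein}. That it needs only
concentration of quadratic forms is the point of \citet{baizhou} and
\citet{yaskov}. It has been applied to random features by \citet{louart},
\citet{mei} and \citet{schroder}, among others. Entrywise Taylor expansion of a
kernel matrix follows \citet{elkaroui}. Identity \eqref{eq:loo} below is the
formula behind cross-validation for ridge regression \citep{golub}. The potential
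in Lemma~\ref{lem:scalar} has the form of the log-determinant equivalents of
\citet{hachem}. The auxiliary parameter $q$ is taken from GVM.

\subsection{Our Techniques}

\paragraph{Second moments in trace norm}
The minimizer has bounded operator norm, so second moment matrices are needed only
up to $o(d)$ in trace norm. Estimates of this kind survive $L^2$ approximation of
the activation. It therefore suffices to prove them for smooth activations, where
Taylor's formula and the Poincar\'e inequality apply.

\paragraph{Leave-one-out with a known answer}
Adding a sample to the regression multiplies its residual by a scalar. We solve
the limiting equations first, which gives a candidate $\zeta$ for this scalar, and
then compare $\zeta$ with the random value $\hat\zeta$. One trace identity gives
$(\zeta-\hat\zeta)(n+\text{a nonnegative term})=o(d)$. This replaces the usual
stability analysis of a fixed point equation and the concentration of resolvent
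traces. No complex spectral parameter appears.

\paragraph{Notations}
We write $\norm{\cdot}$ for the Euclidean and operator norms, $\norm{\cdot}_F$ for
the Frobenius norm, and $\norm{\cdot}_1$ for the trace norm. Thus
$|\tr TX|\le\norm{T}\norm{X}_1$, and $\norm{X}_1\le\sqrt{k}\norm{X}_F$ if $X$ has
rank at most $k$. Constants $C$ do not depend on $d$. The index $\alpha$ ranges
over $\{\parallel,\perp\}$.

\section{PRELIMINARIES}

\subsection{Diffusion Models}

Let $\Pi_\parallel$ be the orthogonal projection onto a $D$-dimensional subspace of
$\R^d$, and let $\Pi_\perp=I-\Pi_\parallel$. The data $x_1,\dots,x_n$ are i.i.d.\
with law $\cN(0,\Pi_\parallel)$. The isotropic case is $D=d$. Fix a time $t>0$ and
put $a=e^{-t}$ and $h=1-a^2$. At time $t$ the forward process has carried a data
point $x$ to
\[
y=ax+\sqrt h\,z,\qquad z\sim\cN(0,I_d).
\]
Hence $y\sim\cN(0,\Sigma)$, where $\Sigma=\sum_\alpha\Sigma_\alpha\Pi_\alpha$ with
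$\Sigma_\parallel=1$ and $\Sigma_\perp=h$. The exact score is $-\Sigma^{-1}y$. We
let $d\to\infty$ with $\psi_n=n/d$, $\psi_p=p/d$ and $\psi_\parallel=D/d$ fixed,
and we set $\psi_\perp=1-\psi_\parallel$ and $\sigma^2=\frac1d\tr\Sigma$.

\subsection{Random Features Model}

Let $W\in\R^{p\times d}$ have i.i.d.\ $\cN(0,1/d)$ entries, independent of the
data and the noise. This is the matrix $W_t/\sqrt d$ of GVM. Its rows are $w_j$.
The features are $\varphi(y)=\varrho(Wy)$, and the RFNN score is
$A\varphi(y)/\sqrt p$. The training average of a function $F(y,z)$ is
\[
\langle F\rangle=\frac1n\sum_{i=1}^nF(ax_i+\sqrt hz_i,z_i)\quad(m=1),\qquad
\langle F\rangle=\frac1n\sum_{i=1}^n\E_zF(ax_i+\sqrt hz,z)\quad(m=\infty),
\]
where the $z_i$ are independent copies of $z$. In the variable
$B=-\sqrt{h/p}\,A^T$, the DSM loss with regularization $\lambda>0$ is
$\frac1d\langle\norm{z-B^T\varphi}^2\rangle+\frac\lambda d\norm{B}_F^2$. Its
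minimizer is
\[
\hat B=(U+\lambda I)^{-1}V,\qquad\text{where}\quad
G=\begin{pmatrix}U&V\\V^T&N\end{pmatrix}
=\begin{pmatrix}\langle\varphi\varphi^T\rangle&\langle\varphi z^T\rangle\\
\langle z\varphi^T\rangle&\langle zz^T\rangle\end{pmatrix}.
\]
The errors studied by GVM are
\[
\cE^m_{\mathrm{test},\alpha}
=\frac1d\,\E_y\norm{\Pi_\alpha(\Sigma^{-1}y-h^{-1/2}\hat B^T\varphi(y))}^2,
\qquad
\cE^m_{\mathrm{train}}=\frac1d\langle\norm{z-\hat B^T\varphi}^2\rangle ,
\]
and the total test error is $\sum_\alpha\cE^m_{\mathrm{test},\alpha}$.

\subsection{Gaussian Tools}

We use three standard facts.
\begin{itemize}
\item[(G1)] The Poincar\'e inequality: $\Var F(g)\le\E\norm{\nabla F(g)}^2$ for a
standard Gaussian vector $g$ and a $C^1$ function $F$.
\item[(G2)] Gaussian integration by parts, and its consequence \citep{price}: if
$F$ is smooth with bounded derivatives, $\Lambda,\Lambda'\succeq0$, and
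$g_r\sim\cN(0,\Lambda+r(\Lambda'-\Lambda))$ for $r\in[0,1]$, then
$\frac{\mathrm d}{\mathrm dr}\E F(g_r)
=\frac12\sum_{k,l}(\Lambda'-\Lambda)_{kl}\,\E\,\partial_k\partial_lF(g_r)$.
\item[(G3)] A $k\times l$ standard Gaussian matrix has norm larger than
$\sqrt k+\sqrt l+r$ with probability at most $e^{-r^2/2}$ \citep{davidson}. So
$\norm W$ and $\norm N$ have bounded moments of every order, and are at most $C$
with probability tending to one.
\end{itemize}

\section{MAIN RESULTS}

\begin{assumption}\label{ass}
The activation satisfies $\E\varrho(\sigma g)=0$ for $g\sim\cN(0,1)$, and
$\norm{\varrho}_*^2:=\int\varrho(\theta)^2e^{-\beta|\theta|}\,\mathrm d\theta$ is
finite for some $\beta>0$.
\end{assumption}

Let $\mu=\E[g\varrho(\sigma g)]/\sigma$, and let
$c(\gamma)=\E[\varrho(\sigma g)\varrho(\sigma g')]$ for standard Gaussians $g,g'$
with correlation $\gamma$. To treat both values of $m$ together, put
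$\omega=1/m\in\{0,1\}$ and
\[
S=\sum_\alpha S_\alpha\Pi_\alpha=a^2\Pi_\parallel+\omega hI,\qquad
\gamma=\frac{\tr S}{\tr\Sigma},
\]
\[
v^2=c(1)-\sigma^2\mu^2,\qquad v_0^2=c(\gamma)-\gamma\sigma^2\mu^2,\qquad
s^2=v^2-v_0^2 .
\]
If $c_k$ are the coefficients of $\varrho(\sigma\,\cdot)$ in the orthonormal
Hermite basis, then $v^2=\sum_{k\ge2}c_k^2$ and
$v_0^2=\sum_{k\ge2}c_k^2\gamma^k$. So $v_0^2$ and $s^2$ are nonnegative.

For $q\ge0$ and $\lambda>0$, consider the following equations in $\tau,\zeta>0$:
\begin{equation}\label{eq:system}
b_0\tau+\sum_\alpha b_\alpha k_\alpha=\psi_p,\qquad
\zeta\Big(\psi_n+v_0^2\tau+\mu^2\sum_\alpha S_\alpha k_\alpha\Big)=\psi_n,
\end{equation}
where
\[
b_0=\lambda+s^2+\zeta v_0^2,\qquad
b_\alpha=q\Sigma_\alpha+\mu^2(\Sigma_\alpha-S_\alpha)+\zeta\mu^2S_\alpha,\qquad
k_\alpha=\frac{\psi_\alpha\tau}{1+b_\alpha\tau}.
\]

\begin{theorem}\label{thm}
Let $m\in\{1,\infty\}$ and let $\varrho$ satisfy Assumption~\ref{ass}. The system
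\eqref{eq:system} has a unique positive solution, which is smooth in
$(q,\lambda)$. Put $\chi=1-\omega+\omega\zeta$ and
\[
K_\alpha(q,\lambda)=h\mu^2\chi^2k_\alpha+\omega(1-\zeta)\psi_\alpha .
\]
Then, in $L^1$ as $d\to\infty$, with the right-hand sides evaluated at $q=0$,
\begin{align}
\cE^m_{\mathrm{test},\alpha}&\longrightarrow
\frac{\psi_\alpha}{\Sigma_\alpha}-2\mu^2\chi k_\alpha
-\frac{\mu^2}{h}\,\partial_qK_\alpha-\frac{v^2}{h}\,\partial_\lambda K_\alpha,
\label{eq:test}\\
\cE^m_{\mathrm{train}}&\longrightarrow
1-\sum_\alpha\big(K_\alpha-\lambda\,\partial_\lambda K_\alpha\big).
\label{eq:train}
\end{align}
\end{theorem}

Appendix~\ref{app:proof} contains the complete proof.

\begin{remark}
Assumption~\ref{ass} asks for no smoothness and allows exponential growth. The
centering at variance $\sigma^2$ is the one used in the proofs of GVM, and
$\sigma=1$ when $D=d$. The integrability condition is not written in GVM, who ask
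only for a Hermite expansion. It says exactly that the expected DSM loss is finite
for large $d$. It cannot be dropped, because a Hermite expansion alone allows the
expected test error to be infinite for every $d$. Appendix~\ref{app:ass} proves
both statements.
\end{remark}

We now check that \eqref{eq:test} and \eqref{eq:train} are the formulas of GVM.
Their spectral variable is $-\lambda$, so their $\partial/\partial z$ is our
$-\partial_\lambda$. Their $\psi_D$ and $\mu_{1,t}$ are our $\psi_\parallel$ and
$\mu$.

\subsection{Infinitely Many Noise Samples}

For $m=\infty$ we have $\chi=1$, $b_\parallel=q+h\mu^2+a^2\mu^2\zeta$ and
$b_\perp=h(q+\mu^2)$. We label the five unknowns of GVM as at the end of the proof
of their Theorem B.2, and put $\tau=\psi_p\zeta_1$ and $\zeta=\zeta_2$. Three of
their equations then read
\[
\zeta_4(1+b_\parallel\tau)=1,\qquad
\zeta_3(1+b_\parallel\tau)=-a\mu\tau,\qquad
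\zeta_5(1+b_\perp\tau)=1 .
\]
The other two are
\[
\zeta_1(b_0+\psi_\parallel b_\parallel\zeta_4+\psi_\perp b_\perp\zeta_5)=1,\qquad
\zeta(\psi_n+v_0^2\tau-\psi_\parallel a\mu\zeta_3)=\psi_n,
\]
and substitution turns them into \eqref{eq:system}. Their functions
$\cK_\parallel=-\psi_\parallel\zeta_3/(a\mu)$ and
$\cK_\perp=\psi_\perp(1-\zeta_5)/b_\perp$ equal $k_\parallel$ and $k_\perp$. Hence
$K_\alpha=h\mu^2\cK_\alpha$, and our limits become
\[
\frac{\psi_\alpha}{\Sigma_\alpha}-2\mu^2\cK_\alpha-\mu^4\partial_q\cK_\alpha
-\mu^2v^2\partial_\lambda\cK_\alpha
\qquad\text{and}\qquad
1-h\mu^2\sum_\alpha(\cK_\alpha-\lambda\partial_\lambda\cK_\alpha).
\]
This is their Theorem B.2, and $D=d$ gives their Theorem 3.2. (The statement of
the latter prints the equation for $\zeta_4$ twice. The equation for $\zeta_3$ is
in their appendix.)

\subsection{One Noise Sample}

For $m=1$ we have $S=\Sigma$, $s=0$, $\chi=\zeta$ and
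$b_\alpha=\Sigma_\alpha(q+\mu^2\zeta)$. In Theorem C.2 of GVM, put
$\tau=\psi_p\zeta_1$ and $\zeta=\zeta_4$. Four of its six equations read
\[
(\zeta_3,\zeta_2)=\frac{(1,\,-a\mu\tau)}{1+b_\parallel\tau},\qquad
(\zeta_6,\zeta_5)=\frac{(1,\,-\sqrt h\mu\tau)}{1+b_\perp\tau}.
\]
The other two are
\[
\zeta_1(b_0+\psi_\parallel b_\parallel\zeta_3+\psi_\perp b_\perp\zeta_6)=1,\qquad
\zeta(\psi_n+v^2\tau-\psi_\parallel\mu\zeta_2/a-\psi_\perp\sqrt h\mu\zeta_5)=\psi_n,
\]
and these are again \eqref{eq:system}. Their terms
$e_{1,\parallel}=-\psi_\parallel\sqrt h\,\zeta\zeta_2/a$ and
$e_{1,\perp}=-\psi_\perp\zeta\zeta_5$ satisfy
$e_{1,\alpha}=\sqrt h\mu\zeta k_\alpha$. Their functions
\[
\cK_\parallel=\psi_\parallel\big(1-\zeta(1+\mu h\zeta\zeta_2/a)\big),\qquad
\cK_\perp=\psi_\perp(1-\zeta\zeta_6)-q\sqrt h\,e_{1,\perp}/\mu
\]
equal $K_\parallel$ and $K_\perp$. For the second, use
$\psi_\perp\zeta_6=\psi_\perp-b_\perp k_\perp$. Since
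$2\mu^2\chi k_\alpha=2\mu e_{1,\alpha}/\sqrt h$, the limits \eqref{eq:test} and
\eqref{eq:train} are those of their Theorem C.2, and $D=d$ gives their
Theorem 3.6.

\section{DISCUSSION AND FUTURE WORK}

The proof shows that the two values of $m$ are instances of one regression
problem. For $m=1$, the noise enters through the targets of the $n$ samples. For
$m=\infty$, these targets vanish, and the averaged noise leaves a linear term and
an additional quadratic penalty. In both cases $\zeta$ is the ratio between the
residual of a training sample and its leave-one-out residual.

We have kept $\lambda>0$ fixed and have not sought rates of convergence. A natural
next step is $1<m<\infty$, where one would remove the $m$ noisy copies of a data
point together. This may give a proof of the formulas of \citet{urfin} without the
GEP.

\appendix
\bigskip
\begin{center}{\Large\bf Supplementary Materials}\end{center}

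\section{PROOF OF THEOREM~\ref{thm}}\label{app:proof}

We prove three lemmas, which are independent of each other, and then combine them.

\subsection{Second moments of the features}

To the $i$th sample we attach a vector $u_i=(f_i,\xi_i)\in\R^p\times\R^d$:
\[
u_i=\big(\varphi(ax_i+\sqrt hz_i),\,z_i\big)\quad(m=1),\qquad
u_i=\big(\E_z\varphi(ax_i+\sqrt hz),\,0\big)\quad(m=\infty).
\]
The second vector is the average of the first over the noise. Given $W$, the $u_i$
are i.i.d.\ copies of a vector $u=(f,\xi)$. Define
\begin{equation}\label{eq:M}
M_m=\begin{pmatrix}\Phi&\Gamma\\\Gamma^T&\omega I\end{pmatrix},\qquad
\Phi=\mu^2WSW^T+v_0^2I,\qquad\Gamma=\omega\sqrt h\,\mu W .
\end{equation}

\begin{lemma}\label{lem:features}
Each of the following quantities has expectation $o(d)$:
\begin{itemize}
\item[(a)] $\norm{\E[uu^T\mid W]-M_m}_1$;
\item[(b)] $\sup_{\norm T\le1}\E\big[\,|u^TTu-\tr TM_m|\bigm|W\big]$;
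\item[(c)] $\norm{G-\frac1n\sum_iu_iu_i^T-(M_1-M_m)}_1$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose first that $\varrho$ is smooth and bounded, with bounded derivatives. Then
$\mu=\E\varrho'(\sigma g)$.

(a) Let $\Psi(\Lambda)=\E[\varrho(\theta_1)\varrho(\theta_2)]$ for
$(\theta_1,\theta_2)\sim\cN(0,\Lambda)$. By (G2), $\Psi$ is Lipschitz. At
$\Lambda=\sigma^2I$ the two factors are independent and centered, so applying (G2)
twice gives
\[
\Psi(\Lambda)=\mu^2\Lambda_{12}+O(\norm{\Lambda-\sigma^2I}^2).
\]
Let $y'=y$ if $m=1$, and let $y'=ax+\sqrt hz'$ with a fresh noise $z'$ if
$m=\infty$. In both cases $\E\,y'y^T=S$, and
\[
\E[(ff^T)_{jk}\mid W]=\E[\varrho(w_j^Ty)\varrho(w_k^Ty')\mid W]=\Psi(\Lambda^{jk}),
\qquad
\Lambda^{jk}=\begin{pmatrix}w_j^T\Sigma w_j&w_j^TSw_k\\
w_j^TSw_k&w_k^T\Sigma w_k\end{pmatrix}.
\]
Each entry of $\Lambda^{jk}$ is an average of $d$ independent variables with
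bounded moments. Hence $\E\norm{\Lambda^{jk}-\E\Lambda^{jk}}^4=O(d^{-2})$. For
$j\ne k$ we have $\E\Lambda^{jk}=\sigma^2I$, so $\Psi(\Lambda^{jk})-\Phi_{jk}$ has
mean square $O(d^{-2})$. For $j=k$ we have
$\Psi(\E\Lambda^{jj})=c(\gamma)=\E\Phi_{jj}$, so the mean square is $O(d^{-1})$.
Summing over $j,k$ gives $\E\norm{\E[ff^T\mid W]-\Phi}_F^2=O(1)$. The expected
trace norm is therefore $O(\sqrt d)$.

Clearly $\E\xi\xi^T=\omega I$, and the off-diagonal block vanishes for $m=\infty$.
For $m=1$, integration by parts gives $\E[f\xi^T\mid W]=\sqrt h\,XW$, where $X$ is
diagonal with
\[
X_{jj}=\E_y\varrho'(w_j^Ty)=\mu+O(|w_j^T\Sigma w_j-\sigma^2|).
\]
So $\norm{XW-\mu W}_1\le\norm{X-\mu I}_F\norm W_F$ has expectation $O(\sqrt d)$.

(b) Given $W$, the vector $u$ is an $L$-Lipschitz function of a standard Gaussian
vector, with $L=1+\norm{\varrho'}_\infty\norm W$. For $\norm T\le1$, (G1) gives
\[
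\Var(u^TTu\mid W)\le4L^2\,\E[\norm u^2\mid W]\le CL^2d .
\]
Together with (a), this proves (b).

(c) For $m=1$ the quantity is zero. For $m=\infty$ we have
$G-\frac1n\sum_iu_iu_i^T=\frac1n\sum_i\Theta_i$, where $\Theta_i$ is the
covariance matrix of $(\varphi(ax_i+\sqrt hz),z)$ over $z$. By (G1),
$\norm{\Theta_i}\le L^2$. Given $W$ the $\Theta_i$ are i.i.d., so
\[
\E\Big\lVert\frac1n\sum_i\Theta_i-\E[\Theta_1\mid W]\Big\rVert_F^2
\le\frac{p+d}{n}\,\E L^4=O(1).
\]
Moreover $\E[\Theta_1\mid W]$ is $\E[uu^T\mid W]$ for $m=1$ minus the same matrix
for $m=\infty$. So (a) gives (c).

Now let $\varrho$ be general. Given $y$, the variable $w_j^Ty$ is $\cN(0,r^2)$
with $r^2=\norm y^2/d$. For large $d$, its density is therefore
\begin{equation}\label{eq:density}
\E\big[(2\pi r^2)^{-1/2}e^{-\theta^2/2r^2}\big]
\le e^{-\beta|\theta|}\,\E\big[r^{-1}e^{\beta^2r^2/2}\big]\le Ce^{-\beta|\theta|},
\end{equation}
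because $dr^2$ lies between $h$ and $1$ times a chi-square variable with $d$
degrees of freedom. The $\cN(0,\sigma^2)$ density obeys the same bound. Given
$0<\delta<1$, approximate $\varrho$ by a smooth compactly supported function and
subtract the mean of that function under $\cN(0,\sigma^2)$. This produces an
activation $\tilde\varrho$ of the kind already treated, with
$\norm{\varrho-\tilde\varrho}_*\le\delta$. By \eqref{eq:density} and Jensen's
inequality, $\E\norm{u-\tilde u}^2\le Cd\delta^2$ and $\E\norm u^2\le Cd$. Hence
\[
\E\norm{uu^T-\tilde u\tilde u^T}_1
\le\E\big[\norm{u-\tilde u}(\norm u+\norm{\tilde u})\big]\le Cd\delta .
\]
Averaging this bound for $m=1$ gives $\E\norm{G-\tilde G}_1\le Cd\delta$ for both
values of $m$. The constants $\mu,v^2,v_0^2$ move by $O(\delta)$, so also
$\E\norm{M_m-\tilde M_m}_1\le Cd\delta$. Thus each of the three expectations
changes by at most $Cd\delta$, with $C$ independent of $\delta$. Let $d\to\infty$
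and then $\delta\to0$.
\end{proof}

\subsection{The scalar equations}

\begin{lemma}\label{lem:scalar}
The system \eqref{eq:system} has a unique positive solution, which is smooth in
$(q,\lambda)$. For this solution, let
$\bar R=(b_0I+\sum_\alpha b_\alpha W\Pi_\alpha W^T)^{-1}$. Then, in $L^1$,
\[
\frac1d\tr\bar R\to\tau,\qquad\frac1d\tr\Pi_\alpha W^T\bar RW\to k_\alpha .
\]
\end{lemma}

\begin{proof}
The system says that $(\log\tau,\log\zeta)$ is a critical point of
\[
(\lambda\tau-\psi_p\log\tau)+\psi_n(\zeta-\log\zeta)
+(s^2+\zeta v_0^2)\tau+\sum_\alpha\psi_\alpha\log(1+b_\alpha\tau).
\]
In these logarithmic variables, the sum of the first two terms is coercive and has
a positive definite Hessian. The other terms are nonnegative. They are also
convex, since each is a sum of exponentials of affine functions or a multiple of
the logarithm of such a sum. So there is exactly one critical point, and it is
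smooth by the implicit function theorem.

Take an orthonormal basis $(e_l)$ of $\R^d$ in which $\Pi_\parallel$ is diagonal.
The vectors $g_l=We_l$ are i.i.d.\ $\cN(0,I_p/d)$. For $e_l$ in the range of
$\Pi_\alpha$, let $\bar R_l=(\bar R^{-1}-b_\alpha g_lg_l^T)^{-1}$, which is
independent of $g_l$. The Sherman--Morrison formula gives
\[
g_l^T\bar Rg_l=\frac{\theta_l}{1+b_\alpha\theta_l},\qquad
\theta_l=g_l^T\bar R_lg_l .
\]
Put $\hat\tau=\frac1d\tr\bar R$. Given $\bar R_l$, the variable $\theta_l$ has
variance $O(1/d)$ and mean $\frac1d\tr\bar R_l=\hat\tau+O(1/d)$. Summing over $l$,
\[
\frac1d\tr\Pi_\alpha W^T\bar RW-\frac{\psi_\alpha\hat\tau}{1+b_\alpha\hat\tau}\to0
\quad\text{in }L^1 .
\]
The identity $\tr\bar R^{-1}\bar R=p$ now shows that
$b_0\hat\tau+\sum_\alpha b_\alpha\psi_\alpha\hat\tau/(1+b_\alpha\hat\tau)\to\psi_p$
in $L^1$. This function of $\hat\tau$ has slope at least $b_0>0$ and equals
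$\psi_p$ at $\tau$. Hence $\hat\tau\to\tau$, and both limits follow.
\end{proof}

\subsection{Leave-one-out}

In this subsection, $X\simeq X'$ means $\E|X-X'|=o(d)$.

\begin{lemma}\label{lem:loo}
Let $H,\Phi\in\R^{p\times p}$ and $J,\Gamma\in\R^{p\times d}$ be deterministic
matrices of bounded norm, with $H\succeq\lambda I$ and $\Phi\succeq0$. Let
$u_i=(f_i,\xi_i)$, $i\le n$, be i.i.d.\ vectors such that
$\E\norm{\frac1n\sum_i\xi_i\xi_i^T}=O(1)$ and
\begin{equation}\label{eq:qf}
\sup_{\norm T\le1}\E\Big|u_1^TTu_1
-\tr T\begin{pmatrix}\Phi&\Gamma\\\Gamma^T&\omega I\end{pmatrix}\Big|=o(d).
\end{equation}
For a constant $\zeta>0$, put
\[
R=\Big(H+\frac1n\sum_if_if_i^T\Big)^{-1},\quad Y=J+\frac1n\sum_if_i\xi_i^T,\quad
\bar R=(H+\zeta\Phi)^{-1},\quad\bar Y=J+\zeta\Gamma ,
\]
and suppose that $\zeta\tr\Phi\bar R=n(1-\zeta)+o(d)$. Then, for deterministic
matrices $T$ of bounded norm,
\[
\tr TRY\simeq\tr T\bar R\bar Y,\qquad
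\tr TY^TRY\simeq\tr T\bar Y^T\bar R\bar Y+\omega(1-\zeta)\tr T .
\]
\end{lemma}

\begin{proof}
Let $B=RY$. Define $R_i$ and $B_i$ by omitting sample $i$ from both sums, and put
$\zeta^{(i)}=(1+\frac1nf_i^TR_if_i)^{-1}\in(0,1]$. The Sherman--Morrison formula
gives
\begin{equation}\label{eq:loo}
Rf_i=\zeta^{(i)}R_if_i,\qquad
B^Tf_i-\xi_i=\zeta^{(i)}(B_i^Tf_i-\xi_i).
\end{equation}
We have $\norm R,\norm{R_i}\le1/\lambda$. Since
$R^{1/2}[f_1,\dots,f_n]/\sqrt n$ has norm at most one, and likewise without sample
$i$,
\[
\norm B,\norm{B_i}\le\ell:=\frac{\norm J}\lambda
+\Big\lVert\frac1{\lambda n}\sum_j\xi_j\xi_j^T\Big\rVert^{1/2},
\qquad\E\ell^2=O(1).
\]
The matrices $R_i$ and $B_i$ are independent of $u_i$. So \eqref{eq:qf} replaces
each quadratic form in $u_i$ below by the corresponding trace. Inside a trace the
index $i$ can be dropped at a cost $O(1+\ell)$, because $R-R_i$ and $B-B_i$ have
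rank at most two. These bounds are uniform in $i$. In particular
$f_i^TR_if_i\simeq\tr\Phi R$, so
\[
\E|\zeta^{(i)}-\hat\zeta|\to0,\qquad
\hat\zeta:=\Big(1+\frac1n\tr\Phi R\Big)^{-1}.
\]

\emph{Step 1: $\hat\zeta\to\zeta$.} Multiply the identity
$I=RH+\frac1n\sum_iRf_if_i^T$ on the left by $\bar R\Phi$ and take the trace:
\[
\tr\bar R\Phi=\tr H\bar R\Phi R+\frac1n\sum_i\zeta^{(i)}f_i^T\bar R\Phi R_if_i
\simeq\tr(H+\hat\zeta\Phi)\bar R\Phi R .
\]
Multiply by $\zeta$ and use
$\zeta(H+\hat\zeta\Phi)=\hat\zeta\bar R^{-1}+(\zeta-\hat\zeta)H$. This gives
\[
\zeta\tr\Phi\bar R\simeq\hat\zeta\tr\Phi R+(\zeta-\hat\zeta)\tr H\bar R\Phi R .
\]
The left side is $n(1-\zeta)+o(d)$, and $\hat\zeta\tr\Phi R=n(1-\hat\zeta)$.
Therefore
\[
(\zeta-\hat\zeta)\big(n+\tr H\bar R\Phi R\big)\simeq0 .
\]
Now $\zeta H\bar R\Phi=H-H\bar RH\succeq0$, because $\bar R\preceq H^{-1}$. (This
matrix is the parallel sum of $H$ and $\zeta\Phi$; see \citealp{anderson}.) So the
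trace is nonnegative, and $\E|\hat\zeta-\zeta|\to0$. As the $\zeta^{(i)}$ are
bounded, they converge to $\zeta$ in $L^2$. By Cauchy--Schwarz, we may replace
$\zeta^{(i)}$ by $\zeta$ in front of any trace of size $O((1+\ell)d)$.

\emph{Step 2: the first claim.} The normal equations are
$J=HB+\frac1n\sum_if_i(B^Tf_i-\xi_i)^T$. By \eqref{eq:loo},
\[
\tr TJ=\tr THB+\frac1n\sum_i\zeta^{(i)}(B_i^Tf_i-\xi_i)^TTf_i
\simeq\tr THB+\zeta\tr T(\Phi B-\Gamma).
\]
That is, $\tr T\bar R^{-1}B\simeq\tr T\bar Y$. Replace $T$ by $T\bar R$.

\emph{Step 3: the second claim.} By \eqref{eq:loo} again,
\begin{align*}
\tr TY^TB&=\tr TJ^TB+\frac1n\sum_i\Big(\zeta^{(i)}f_i^TB_iT\xi_i
+(1-\zeta^{(i)})\,\xi_i^TT\xi_i\Big)\\
&\simeq\tr T\bar Y^TB+\omega(1-\zeta)\tr T .
\end{align*}
Apply the first claim to the matrix $T\bar Y^T$.
\end{proof}

\subsection{Test and train errors}

\begin{proof}[Proof of Theorem~\ref{thm}]
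Lemma~\ref{lem:scalar} gives the statement about \eqref{eq:system}. Until the last
paragraph, limits and the symbol $o(\cdot)$ are understood in probability. For
$q\ge0$, put
\[
\hat R=(U+qW\Sigma W^T+\lambda I)^{-1},\qquad\hat B=\hat RV .
\]
At $q=0$ this is the minimizer. Since
$0\preceq\langle(z-\hat B^T\varphi)(z-\hat B^T\varphi)^T\rangle
\preceq N-\lambda\hat B^T\hat B$, we have
\begin{equation}\label{eq:Bbound}
\norm{\hat B}^2\le\norm N/\lambda .
\end{equation}

We apply Lemma~\ref{lem:loo} conditionally on $W$, with $\Phi,\Gamma$ from
\eqref{eq:M}, with $\zeta$ from \eqref{eq:system}, and with
\[
H=W\big(\mu^2(\Sigma-S)+q\Sigma\big)W^T+(s^2+\lambda)I,\qquad
J=(1-\omega)\sqrt h\,\mu W .
\]
Then $\bar R$ is the matrix of Lemma~\ref{lem:scalar}, and
$\bar Y=\chi\sqrt h\,\mu W$. By that lemma and \eqref{eq:system},
\[
\frac\zeta d\tr\Phi\bar R\to
\zeta\Big(v_0^2\tau+\mu^2\sum_\alpha S_\alpha k_\alpha\Big)=\psi_n(1-\zeta).
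\]
Lemma~\ref{lem:features}(b) gives \eqref{eq:qf}, and (G3) gives the norm bounds.
These hypotheses hold in probability over $W$, hence almost surely along a further
subsequence of any subsequence. So the conclusions of Lemma~\ref{lem:loo} hold in
probability.

For $m=1$ we have exactly $\hat R=R$ and $V=Y$. For $m=\infty$,
Lemma~\ref{lem:features}(c) says that $\Delta=\hat R^{-1}-R^{-1}$ and
$\Delta'=V-Y$ have trace norm $o(d)$. In this case $Y=J$ has bounded norm, so
\[
\hat B-RY=\hat R(\Delta'-\Delta RY)\qquad\text{and}\qquad
V^T\hat B-Y^TRY=\Delta'^T\hat B+Y^T(\hat B-RY)
\]
have trace norm $o(d)$ as well. In both cases, Lemmas~\ref{lem:loo}
and~\ref{lem:scalar} give, for every $q\ge0$ and $\lambda>0$,
\begin{equation}\label{eq:linear}
\frac1d\tr\Pi_\alpha W^T\hat B\to\chi\sqrt h\,\mu k_\alpha,\qquad
\frac1d\tr\Pi_\alpha V^T\hat B\to K_\alpha(q,\lambda).
\end{equation}

Increasing $q$ or $\lambda$ by $\epsilon>0$ adds $\epsilon Q$ to $\hat R^{-1}$,
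where $Q=W\Sigma W^T$ or $Q=I$ respectively. The new inverse $\hat R_\epsilon$
satisfies
\[
V^T\hat R_\epsilon V=V^T\hat B-\epsilon\hat B^TQ\hat B
+\epsilon^2\hat B^TQ\hat R_\epsilon Q\hat B .
\]
By \eqref{eq:Bbound}, the last term has norm at most $C\epsilon^2$ with
probability tending to one. Apply $\frac1d\tr\Pi_\alpha(\cdot)$, divide by
$\epsilon$, and use \eqref{eq:linear}. Letting $d\to\infty$ and then
$\epsilon\to0$, we obtain
\begin{equation}\label{eq:quadratic}
\frac1d\tr\Pi_\alpha\hat B^TW\Sigma W^T\hat B\to-\partial_qK_\alpha,\qquad
\frac1d\tr\Pi_\alpha\hat B^T\hat B\to-\partial_\lambda K_\alpha .
\end{equation}
From now on $q=0$.

\medskip\noindent\textbf{Test error:}
Since $\E[z\mid y]=\sqrt h\,\Sigma^{-1}y$, expanding the square gives
\[
\cE^m_{\mathrm{test},\alpha}=\frac{\psi_\alpha}{\Sigma_\alpha}
-\frac2{hd}\tr\Pi_\alpha\hat B^T\E[\varphi z^T\mid W]
+\frac1{hd}\tr\Pi_\alpha\hat B^T\E[\varphi\varphi^T\mid W]\hat B .
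\]
By \eqref{eq:Bbound} and Lemma~\ref{lem:features}(a) for $m=1$, we may replace the
two conditional expectations by $\sqrt h\,\mu W$ and $\mu^2W\Sigma W^T+v^2I$, with
an error $o(1)$. Then \eqref{eq:linear} and \eqref{eq:quadratic} give
\eqref{eq:test}.

\medskip\noindent\textbf{Train error:}
Since $U\hat B=V-\lambda\hat B$,
\[
\cE^m_{\mathrm{train}}=\frac1d\tr\big(N-V^T\hat B-\lambda\hat B^T\hat B\big).
\]
As $\frac1d\tr N\to1$, the same two displays give \eqref{eq:train}.

\medskip\noindent\textbf{Convergence in $L^1$:}
Let $\nu=\frac1d\E_y\norm{\varphi(y)}^2$. By \eqref{eq:Bbound},
\[
0\le\cE^m_{\mathrm{train}}\le\norm N,\qquad
0\le\cE^m_{\mathrm{test},\alpha}\le\frac2h\Big(1+\frac{\norm N\,\nu}\lambda\Big).
\]
The variable $\norm N$ is bounded in $L^2$ and independent of $W$. The variable
$\nu$ depends only on $W$, and it converges in $L^1$ to a constant by
Lemma~\ref{lem:features}(a). So both upper bounds are uniformly integrable, and
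the limits hold in $L^1$.
\end{proof}

\section{DISCUSSION OF ASSUMPTION~\ref{ass}}\label{app:ass}

This section is not used in the proof of Theorem~\ref{thm}.

\paragraph{The condition means that the expected loss is finite}
The expected loss is finite for all $B$ exactly when
$\E\varrho(w_1^Ty)^2<\infty$. By \eqref{eq:density}, this holds for large $d$ if
$\norm\varrho_*<\infty$. Conversely, fix $d$. Restricting to the event
$r^2\ge|\theta|$ shows that the density in \eqref{eq:density} is at least
\[
e^{-|\theta|/2}\,\E\big[(2\pi r^2)^{-1/2}\mathbf 1\{r^2\ge|\theta|\}\big].
\]
By the form of the chi-square density, this is at least a positive constant times
$e^{-\beta|\theta|}$, for some $\beta$ depending on $d$. So a finite expected loss
in a single dimension already implies $\norm\varrho_*<\infty$.

\paragraph{A Hermite expansion alone is not enough}
Take $D=d$ and $\varrho(\theta)=\theta e^{\theta^2/8}$. This function is centered
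and square integrable under $\cN(0,1)$. The feature $\varrho(w_j^Ty)$ is square
integrable in $y$ exactly when $\norm{w_j}^2<2$. On the connected set where
$\norm{w_j}^2<2/h$ for all $j$, the matrix $\hat B$ is a real analytic function of
$W$ and the samples, for either value of $m$. It is not identically zero. By
symmetry between the features, its first row is then nonzero almost everywhere on
this set. With positive probability, $2<\norm{w_1}^2<2/h$ and $\norm{w_j}^2<2$ for
all $j\ge2$. On this event the test error is almost surely infinite, so its
expectation is infinite for every $d$.

\end{document}
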